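# Reduced-Dimension Multiuser Detection at the Bayes Limit with an Explicit Partial DFT Front-End

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-dimension multiuser detector observes $N$ users through $M<N$ correlators. We show that a deterministic choice of correlators allows a fast detector to match the optimal one. The users have i.i.d. bounded symbols, possibly zero, and known i.i.d. bounded gains, and $M$ is proportional to $N$. For orthonormal signatures, our front-end keeps long runs of rows of the discrete Fourier transform (DFT), selected by quadratic residues. A small block of signatures is left unassigned.

Let $N$, and then the run length, tend to infinity. At every signal-to-noise ratio (SNR), the mutual information converges to the replica formula predicted for Haar-random front-ends. Outside a countable set of SNRs, the minimum symbol error probability for a finite alphabet converges to that of a scalar Gaussian channel. A soft decision-feedback detector comes arbitrarily close to it in $O(N\log N)$ operations. The result includes the regime of multiple fixed points, where ordinary message passing stalls.

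For randomly active antipodal users of equal power, the number of correlators is asymptotically the smallest possible for any fixed linear front-end, both at high SNR and at low activity. The main theorem covers all circulant systems with a bounded, pseudorandom, slowly varying frequency response. It also gives the limiting information rate of bounded i.i.d. inputs on long Gaussian multipath channels.

## I. Introduction

The cost of multiuser detection (MUD) has two sources: the bank of correlators and the search over the users' symbols [2]. Xie, Eldar and Goldsmith [1] reduce the first by correlating against $M<N$ combinations of waveforms, with coefficients taken from a partial DFT or another incoherent matrix. To avoid the second, they replace the exponential-time optimal detector by thresholding or decision feedback. Their coherence bounds need on the order of $K^2$ correlators for $K$ active users. Two questions remain. How well does the optimal detector perform behind a partial DFT front-end? Can a detector of low complexity do equally well?

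For Gaussian matrices, the first question is answered by the replica formula of Tanaka [3] and Guo and Verdú [4], proved in [5], [6]. An analogous formula was predicted for rotationally invariant matrices in [7], [8], and Tulino, Caire, Verdú and Shamai [8] conjectured that it extends to the randomly sampled DFT. It was proved for matrices with a Gaussian factor in [9]. Li, Fan, Sen and Wu [10] proved it for rotationally invariant matrices under a high-temperature condition, and asked whether it extends to more structured matrices.

For the second question, the natural candidates are orthogonal and vector approximate message passing [11], [12]. Their state evolution holds for many structured matrices with random signs or permutations [13], [14]. These algorithms stop at the worst fixed point of the state evolution, so claims of optimality usually assume that there is only one (see, e.g., [15]). For a finite alphabet, this assumption fails when $M/N$ is small and the SNR is high, which is where dimension reduction saves the most.

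Spatial coupling [16] removes this obstacle for random matrices with a designed variance profile [17]–[19], and for matrices assembled from rotationally invariant blocks [20]. Coupled Fourier constructions were proposed in [21], [22] on the basis of heuristics and simulations. A connection between random multichannel convolutions and spatial coupling appears in [23].

We answer both questions for a deterministic submatrix of a single DFT. When the retained frequencies come in long runs, each user interferes mainly with users of nearby index. The system is then spatially coupled without windows or random blocks. A block of unused signatures starts a wave of reliable decisions that travels through all the users. To our knowledge, this is the first proof of Bayes-optimal detection in nearly linear time for an explicit partial Fourier matrix in the regime of multiple fixed points.

The proof has three parts. First, we establish state evolution for deterministic matrices with position-dependent parameters, using Chatterjee's second-order Poincaré inequality [24]. Second, we show that the recursion reaches the global minimum of the replica potential. This step combines the potential-function idea of [19], [25] with the sliding method [26]. Third, two integral identities turn the performance of the detector into a converse for every detector.

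Section II gives the model, and Section III describes the front-end and the detector. Section IV states the main theorem and its consequences, and Section V discusses its limits. The theorem is proved in the appendices.

## II. Background

### A. Notation

Logarithms are natural, $Z$ is a standard normal variable, and $d(\cdot\|\cdot)$ is binary relative entropy. For an $N\times N$ matrix, $\|\mathbf B\|$ is the operator norm and $\|\mathbf B\|_2^2=N^{-1}\operatorname{tr}\mathbf B\mathbf B^H$. A sequence of matrices is *bounded* if its operator norms are bounded. We write $\mathbf B\approx\mathbf B'$ if $\|\mathbf B-\mathbf B'\|_2\to0$ as $N\to\infty$. The entrywise product is $\circ$.

Let $\mathbb T=\mathbb R/\mathbb Z$. For $c\in L^\infty(\mathbb T)$, let $c_j$ be the mean of $c$ on $[j/N,(j+1)/N)$, and let $[c]=\operatorname{diag}(c_0,\dots,c_{N-1})$.

### B. System Model

There are $N$ signatures, indexed by $\mathbb Z_N$, with an invertible circulant Gram matrix $\mathbf G$. Orthonormal signatures give $\mathbf G=\mathbf I$. The signatures with $0\le j<\theta N$ form the *guard block* and are not assigned, so that $x_j=0$ there.

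Each assigned user contributes $x_j=r_jb_j$. The symbols $b_j$ are i.i.d. and nonconstant, with $b_j=0$ denoting inactivity. The gains $r_j$ are i.i.d., independent of the symbols, not almost surely zero, and known to the detector. Both take values in $[-1,1]$.

The front-end of [1] outputs $\mathbf A(\mathbf x+\mathbf n)$, where $\mathbf n\sim\mathcal N(0,\sigma^2\mathbf G^{-1})$. Let $\mathbf A$ consist of the DFT rows in a set $\Omega=-\Omega$. This amounts to $M=|\Omega|$ real correlators. After whitening, the output is equivalent to

$$\mathbf y=\mathbf Q^{1/2}\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal N(0,\mathbf I).\tag{1}$$

Here $\mathbf Q$ is the real symmetric circulant matrix with *frequency response*

$$q_N(k)=\sigma^{-2}\lambda_k(\mathbf G)\,1\{k\in\Omega\},$$

where $\lambda_k(\mathbf G)$ is the eigenvalue at frequency $k$.

We measure a detector by $\mathbb E\,\ell(b_J,\hat b_J)$, where $J$ is a uniformly chosen assigned user. The loss $\ell$ is continuous on a product of compact symbol and decision alphabets. Examples are the squared error and, for a finite alphabet, the symbol error probability. The latter counts errors in activity as well as in data.

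### C. The Single-User Channel

For the channel $u=rb+Z/\sqrt\gamma$, define

$$I_0(\gamma)=I(b;u\mid r),\qquad \phi_\gamma(u,r)=\mathbb E[rb\mid u,r],\qquad v(\gamma)=\mathbb E(rb-\phi_\gamma)^2 .$$

We use the standard relations [27]

$$I_0'=v/2,\qquad v'=-\mathbb E\big[\operatorname{Var}(rb\mid u,r)^2\big],\qquad \partial_u\phi_\gamma=\gamma\operatorname{Var}(rb\mid u,r),$$

and the linear estimation bound $v\le1/(1+\gamma)$. The *extrinsic variance* is

$$C(\gamma)=\frac{v(\gamma)}{1-\gamma v(\gamma)}\in(0,1].$$

Its derivative is $(v'+v^2)/(1-\gamma v)^2$. This is negative for $\gamma>0$, because a constant positive conditional variance would make $\phi_\gamma$ unbounded.

For a random variable $g\in[0,s]$ with positive mean, define the potential

$$\mathcal P(\gamma)=I_0(\gamma)+\tfrac12\mathbb E\log\frac{1+gC(\gamma)}{1+\gamma C(\gamma)}
=I_0(\gamma)+\tfrac12\mathbb E\log\big(1+(g-\gamma)v(\gamma)\big).\tag{2}$$

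Differentiation gives

$$\mathcal P'=\frac{C'}2\left[\mathbb E\frac g{1+gC}-\frac\gamma{1+\gamma C}\right].\tag{3}$$

Hence the minimizers of $\mathcal P$ lie in $(0,s]$ and satisfy the equivalent equations

$$\mathbb E\frac g{1+gC}=\frac\gamma{1+\gamma C},\qquad \mathbb E\frac1{1+(g-\gamma)v}=1.\tag{4}$$

Equation (4) is the replica fixed-point equation, and $\min\mathcal P$ is the replica prediction of [7], [8]. We denote the smallest global minimizer by $\gamma^*$.

## III. Front-End and Detector

### A. Front-End

**Definition 1.** A sequence of even responses $q_N:\mathbb Z_N\to[0,s]$ is *pseudorandom* if there is a weakly mixing stationary process $(g_k)_{k\in\mathbb Z}$ in $[0,s]$ such that, for every finite list of integers $a_1,\dots,a_l$,

$$\max_{m\in\mathbb Z_N}\left|\frac1N\sum_k\Big(\prod_{i}q_N(k+a_i)-\mathbb E\prod_i g_{a_i}\Big)e^{2\pi\mathrm i mk/N}\right|\to0.\tag{5}$$

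Its *roughness* is $\zeta=\mathbb E(g_1-g_0)^2$.

Weak mixing means that every centered square-integrable function of the process has a spectral measure without atoms.

Our explicit front-end is as follows. Let $N\equiv1\pmod4$ be prime, and let $\chi$ be the Legendre symbol modulo $N$. Given $\delta\in(0,1)$, choose $\vartheta$ with $\mathbb P(Z>\vartheta)=\delta$, and set

$$\Omega=\Big\{k:\ \sum_{|i|\le\kappa}\chi(k+i)>\vartheta\sqrt{2\kappa+1}\Big\}.\tag{6}$$

**Lemma 1.** Let $\mathbf G=\mathbf I$ and $s=\sigma^{-2}$. For each $\kappa$, the responses given by (6) are pseudorandom, with $g_0\in\{0,s\}$. As $\kappa\to\infty$, we have $\zeta=O(\kappa^{-1/2})$ and $\lim_N M/N=\mathbb P(g_0=s)\to\delta$.

*Proof.* The set $\Omega$ is symmetric because $\chi$ is even. Define $g_k$ by the same rule, with independent uniform signs in place of $\chi$. This process is finitely dependent and hence mixing.

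Apart from boundedly many $k$, the centered product in (5) is a fixed linear combination of terms $\chi\big(\prod_{i\in S}(k+i)\big)$ with $S\ne\emptyset$. Weil's bound [28] states that such a term, multiplied by any additive character, has a sum of modulus at most $|S|\sqrt N$. This proves (5).

The event $g_0\ne g_1$ requires the moving sum to be within $2$ of the threshold, which has probability $O(\kappa^{-1/2})$. The last claim follows from the central limit theorem. ∎

### B. Detector

The detector uses position-dependent weights that do not depend on the data. We define them through a limiting operator.

Let $\mathsf Q$ be the random operator on $L^2(\mathbb T)$ that multiplies $e^{2\pi\mathrm ik\tau}$ by $g_k$. Bounded functions act on $L^2(\mathbb T)$ by multiplication. Let $\mathsf B$ belong to the norm-closed algebra generated by these operators. By stationarity, $\mathbb E\mathsf B$ commutes with multiplication by $e^{2\pi\mathrm i\tau}$. It is therefore multiplication by a bounded function, which we call $\Delta\mathsf B$. Lemma 2 shows that $\Delta$ is the limit of taking the diagonal of a matrix.

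For a profile $c:\mathbb T\to[0,1]$, define

$$\Theta(c)=\mathsf Q^{1/2}(1+\mathsf Q^{1/2}c\,\mathsf Q^{1/2})^{-1},\qquad \Psi(c)=\Theta(c)\mathsf Q^{1/2},$$

$$\psi(c)=\Delta\Psi(c),\qquad \frac1{\Gamma(c)}=\frac1{\psi(c)}-c .$$

We have $\mathbb Eg_0/(1+s)\le\psi\le s$ and $c\psi\le s/(1+s)$. Thus $\Gamma$ is bounded above and away from zero whenever $\mathbb Eg_0>0$. The weights are given by the recursion

$$c^0=C(0)1_{[\theta,1)},\qquad \gamma^t=\Gamma(c^t),\qquad c^{t+1}=C(\gamma^t)1_{[\theta,1)}.\tag{7}$$

Let $\psi^t=\psi(c^t)$. Let $\boldsymbol\Theta^t$ and $\boldsymbol\Psi^t$ be the matrices obtained by substituting $\mathbf Q$ and $[c^t]$ in the formulas for $\Theta$ and $\Psi$.

**Algorithm 1 (soft decision-feedback detector).**

1. *Input:* $\mathbf y$, the gains, an iteration count $T$ and a target SNR $\gamma$.
2. Set $\hat x^0_j=r_j\mathbb Eb$ for assigned users. Estimates in the guard block are always zero.
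3. For $t=0,\dots,T$, compute
$$\mathbf u^t=\hat{\mathbf x}^t+[\psi^t]^{-1}\boldsymbol\Theta^t(\mathbf y-\mathbf Q^{1/2}\hat{\mathbf x}^t),$$
and then, for each assigned user,
$$\hat x_j^{t+1}=\frac{\phi_{\gamma_j^t}(u_j^t,r_j)-\gamma_j^tv(\gamma_j^t)\,u_j^t}{1-\gamma_j^tv(\gamma_j^t)}.$$
4. Form $\tilde u_j$ by adding independent Gaussian noise of variance $(1/\gamma-1/\gamma^T_j)_+$ to $u_j^T$. Decide on $b_j$ from $(\tilde u_j,r_j)$.

Step 3 is orthogonal message passing [11], [12] with position-dependent variances. The noise in Step 4 only serves to give all users the same effective SNR.

## IV. Performance

### A. Main Result

**Theorem 1.** For each $\kappa$, consider a pseudorandom sequence of responses with values in a common interval $[0,s]$. Suppose that, as $\kappa\to\infty$:

- $g_0$ converges in law to a variable $g$ with positive mean;
- the guard fraction $\theta_\kappa>0$ and the roughness $\zeta_\kappa$ satisfy $\theta_\kappa\to0$ and $\zeta_\kappa/\theta_\kappa^2\to0$.

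Define $\mathcal P$ and $\gamma^*$ from $g$. Let $R(\gamma)$ be the minimum expected loss on the single-user channel.

1. For every $\gamma\in(0,\gamma^*)$ and all sufficiently large $\kappa$, there is a $T$, independent of $N$, for which Algorithm 1 gives
$$(b_J,r_J,\tilde u_J)\ \Rightarrow\ (b,\ r,\ rb+Z/\sqrt\gamma)\qquad(N\to\infty).$$
Consequently, for every $\varepsilon>0$ and all large $\kappa$, an asymptotic loss of at most $R(\gamma^*)+\varepsilon$ is achieved in $O(N\log N)$ operations.

2. The mutual information satisfies
$$\lim_{\kappa\to\infty}\limsup_{N\to\infty}\Big|\frac1NI(\mathbf b;\mathbf y\mid\mathbf r)-\min\mathcal P\Big|=0 .$$

3. If the global minimizer of $\mathcal P$ is unique, then all detectors, of any complexity, satisfy
$$\liminf_{\kappa\to\infty}\liminf_{N\to\infty}\mathbb E\,\ell(b_J,\hat b_J)\ge R(\gamma^*).$$

*Proof.* See Appendices A–C. ∎

The main step concerns the recursion (7). An energy comparison produces an SNR profile, supported in the guard block, whose height is nearly $\gamma^*$ and which one iteration improves by a fixed margin. This margin allows the profile to move a fixed distance in each iteration. After finitely many iterations, its translates have covered all the users.

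*Remarks:*

1. By Lemma 1, the theorem applies to (6) with $\theta_\kappa=\kappa^{-1/5}$. This front-end does not depend on the SNR or on the symbol distribution.
2. Part 3 allows (4) to have any number of solutions. If $g$ is replaced by $\lambda g$, then $\min\mathcal P$ is concave in $\lambda$, and distinct minimizers give distinct supporting slopes. The global minimizer is therefore unique for all but countably many SNRs.
3. With $\theta=0$, the profiles in (7) are constant. For $g_0=s\cdot\mathrm{Bernoulli}(\delta)$, we then have $\Gamma(c)\le\delta/((1-\delta)c)$. If $\delta/(1-\delta)\le C(1)$, the recursion never exceeds $\gamma=1$, whatever the SNR.
4. The operation count treats the weights as precomputed and each scalar function evaluation as one operation. Its constant depends on the model, $\kappa$ and $\varepsilon$.

### B. The Number of Correlators

In this subsection, a *linear front-end* is any set of $M$ real correlators chosen independently of the gains, symbols and noise.

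**Corollary 1.** Let $\mathbf G=\mathbf I$ and $s=\sigma^{-2}$, and use (6) in the limit of Theorem 1.

(a) The mutual information per user is

$$\min_{0<\gamma<s}\ \tilde{\mathcal P}(\gamma),\qquad \tilde{\mathcal P}(\gamma)=I_0(\gamma)+\tfrac12d(\delta\,\|\,\gamma/s),\tag{8}$$

and $\tilde{\mathcal P}$ has the same minimizers as $\mathcal P$. No linear front-end with $M/N\to\delta$ exceeds (8) by more than half a nat per correlator.

(b) Let $r=1$, and let $b=\pm1$ with probability $p/2$ each and $b=0$ otherwise. Put

$$\delta_0=\frac{2H(b)}{\log(1+ps)},$$

and fix $\varepsilon\in(0,1)$. After the limits in $N$ and $\kappa$, let either $s\to\infty$ with $p$ fixed, or $p\to0$ with $ps$ fixed. If $\delta=(1+\varepsilon)\delta_0$, Algorithm 1 achieves symbol error probability $o(p)$. If $M\le(1-\varepsilon)\delta_0N$, no linear front-end and detector achieve this.

*Proof.* (a) Put $\eta=\gamma/s$. We have

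$$\eta\big(1+(s-\gamma)v\big)+(1-\eta)(1-\gamma v)=1.$$

Jensen's inequality gives $\mathcal P\le\tilde{\mathcal P}$, with equality exactly when $1+(s-\gamma)v=\delta/\eta$. This condition is (4), which proves the first claim.

For any linear front-end, reveal an independent single-user observation of each user at SNR $\gamma^*$. The chain rule and the Gaussian entropy bound limit the information per user to $I_0(\gamma^*)+\frac\delta2\log(1+sv)$. By $\log(1+a)\le a$ and (4), this exceeds $\mathcal P(\gamma^*)$ by at most

$$\frac{\gamma^*v}2\,\mathbb E\frac1{1+(g-\gamma^*)v}=\frac{\gamma^*v}2=\frac\delta2\cdot\frac{sC}{1+sC}\le\frac\delta2 .$$

(b) Every linear front-end has $I(\mathbf b;\mathbf y)\le\frac M2\log(1+ps)$, so Fano's inequality gives the converse. For achievability, note that $\tilde{\mathcal P}(\delta s)\le H(b)$.

In the first limit, $\tilde{\mathcal P}\ge(1+\varepsilon)H(b)-o(1)$ uniformly on bounded sets of $\gamma$. Hence $\gamma^*\to\infty$ and $R(\gamma^*)\to0$.

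In the second limit, put $L=\log(1/p)$, $\rho=ps$, $\gamma=2aL$ and $\delta=2mpL$. Then $H(b)\sim pL$ and $m\log(1+\rho)\to1+\varepsilon$. Given $b=1$, the ratio of the output density to the conditional output density is at most $(e^{-\gamma/2}+p)e^{2\sqrt\gamma|Z|}$. Hence $I_0\ge pL(\min(a,1)-o(1))$ for bounded $a$.

Using $d(\delta\|\eta)\ge\delta\log(\delta/\eta)-\delta+\eta$, we obtain, for $a\le1+\varepsilon/2$,

$$\frac{\tilde{\mathcal P}}{pL}\ge a-\frac\varepsilon2+m\log\frac{m\rho}a-m+\frac a\rho-o(1)\ge m\log(1+\rho)-\frac\varepsilon2-o(1).$$

The right side tends to $1+\varepsilon/2$, so $\gamma^*>(2+\varepsilon)L$. Thresholding $\sqrt{\gamma^*}|u|$ at $\sqrt{2L}$ and taking the sign gives $R(\gamma^*)=o(p)$. ∎

With $K=pN$, the low-activity threshold reads $M\sim2K\log(N/K)/\log(1+Ks/N)$.

### C. Nonorthogonal Signatures and Multipath

Users who share one spreading sequence at successive chip delays form an intersymbol interference channel. Theorem 1 determines its information rate when the sequence is long and random.

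**Corollary 2.** Let $h_1,\dots,h_L$ be i.i.d. $\mathcal N(0,1/L)$ and known to the receiver. Consider $y=\sqrt\rho\,h*b+w$, with bounded i.i.d. nonconstant inputs and unit white Gaussian noise. As $L\to\infty$, the information rate converges in probability to $\inf\mathcal P$, where $g$ is exponential with mean $\rho$.

*Proof.* We may scale the inputs into $[-1,1]$. The gradient of the information in (1) with respect to $\mathbf Q$ is half the error covariance [29]. The information is therefore $\frac12$-Lipschitz in the nuclear norm of $\mathbf Q$.

Replace the convolution by circular convolutions on blocks of length $N=\kappa L$. This changes $L$ rows per block, and so changes the rate by $O(\rho\|h\|^2/\kappa)$. A guard block changes it by $O(\theta\rho\|h\|^2)$. Next truncate the response to $q_N(k)=\min(s,\rho|\hat h(k)|^2)$. As $s\to\infty$, the effect on the rate vanishes in mean, uniformly in $N$ and $L$. The effect on (2) is at most $\frac12\mathbb E(g-s)_+$.

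It remains to verify Definition 1. The covariance and pseudocovariance of $\hat h(k)$ and $\hat h(k')$ are $O(\kappa/|k-k'|)$ and $O(\kappa/|k+k'|)$, with distances taken modulo $N$. Around a typical frequency, $\hat h$ therefore converges to a proper stationary Gaussian process whose spectral measure is uniform on an arc of length $1/\kappa$. This process is mixing, and its truncated squared modulus has roughness $O(\kappa^{-2})$. We take $\theta_\kappa=\kappa^{-1/2}$.

Let $F_k$ be the centered product in (5). The fourth power of the maximum in (5) is at most

$$N^{-3}\sum_{k_1+k_2=k_3+k_4}F_{k_1}F_{k_2}F_{k_3}F_{k_4}.$$

For all but $o(N^3)$ terms, the four factors are asymptotically independent and centered. Thus (5) holds in probability. Every sequence of values of $L$ has a subsequence along which (5) holds almost surely for all integer $\kappa$ and $s$ and all lists of shifts. Apply Theorem 1 along that subsequence, and let $s\to\infty$. ∎

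## V. Conclusions and Discussions

Keeping DFT rows in long pseudorandom runs has two effects. The performance of the optimal detector is given by a one-dimensional minimization, and a detector based on fast Fourier transforms attains that performance. Neither conclusion needs a random matrix or a symmetric symbol distribution.

The results are asymptotic. We give no useful bounds on the run length or the number of iterations, and we control the error per user rather than the probability that all users are correct. Independently sampled DFT rows and Kerdock frames do not satisfy our hypotheses. At fixed SNR and activity, the detector is optimal for the given front-end, but the front-end is only shown to be within half a nat per correlator of the best one.

## Appendix A: State Evolution

Fix one pseudorandom sequence with $\mathbb Eg_0>0$. In the limiting algebra, put $\overline{\operatorname{tr}}\,\mathsf B=\int\Delta\mathsf B$ and $\|\mathsf B\|_2^2=\overline{\operatorname{tr}}\,\mathsf B\mathsf B^*$. In the Fourier basis, stationarity gives $\sum_k\mathbb E|\mathsf B_{0k}|^2=\sum_k\mathbb E|\mathsf B_{k0}|^2$. Thus $\overline{\operatorname{tr}}$ is a trace, and, as for matrices,

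$$\|\mathsf B_1\mathsf B\mathsf B_2\|_2\le\|\mathsf B_1\|\,\|\mathsf B\|_2\,\|\mathsf B_2\|.\tag{9}$$

A bounded, possibly random, sequence of matrices is *diffuse* if

$$N^{-1}\,\mathbb E\sum_{j,k}|B_{jk}|^4\to0 .$$

This property is preserved by sums, transposes, bounded diagonal factors and the relation $\approx$.

Let $\mathcal D$ consist of the bounded deterministic diagonal sequences that change by $o(1)$ in $\|\cdot\|_2$ under every cyclic shift of length $o(N)$. It contains $[c]$ for every $c\in L^\infty(\mathbb T)$. Let $\mathcal A$ be the algebra generated by $\mathbf Q$ and $\mathcal D$, closed under operator-norm limits that are uniform in $N$.

**Lemma 2.** Every $\mathbf B\in\mathcal A$ has its diagonal in $\mathcal D$ and a diffuse off-diagonal part. If $\mathbf B$ is a polynomial in $\mathbf Q$ and matrices $[c]$, and $\mathsf B$ is the corresponding limiting operator, then $\operatorname{diag}\mathbf B\approx[\Delta\mathsf B]$. The same holds for uniform limits of such polynomials.

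*Proof.* The diagonal is in $\mathcal D$ by (9), because $\mathbf Q$ commutes with shifts.

Let $\mathbf U=\operatorname{diag}(e^{2\pi\mathrm ij/N})$. A monomial in $\mathbf Q$ and $\mathbf U^{\pm1}$ is a power of $\mathbf U$ times a circulant matrix with response $\prod_iq_N(k+a_i)$. By (5), the diagonal of this circulant tends to $\mathbb E\prod_ig_{a_i}$, and its other entries tend to zero uniformly. Its rows have bounded norm. This proves the remaining claims for monomials.

A Fejér mean of a member of $\mathcal D$ is a polynomial in $\mathbf U^{\pm1}$ of fixed degree, with bounded coefficients. It obeys the same norm bound. For large degree, it is arbitrarily close to the original in $\limsup_N\|\cdot\|_2$. The same approximation holds for functions on $\mathbb T$. Now apply (9) and pass to uniform limits. ∎

Let $\omega$ be a standard Gaussian vector, and let $\omega_\rho$ be a copy with correlation $\rho$. We use the Gaussian covariance identity and the $L^4$ Poincaré inequality:

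$$\operatorname{Cov}(\varphi,\varphi')=\int_0^1\mathbb E\langle\nabla\varphi(\omega_\rho),\nabla\varphi'(\omega)\rangle\,d\rho,\tag{10}$$

$$\mathbb E|\varphi-\mathbb E\varphi|^4\le \mathrm{const}\cdot\mathbb E\|\nabla\varphi\|^4.\tag{11}$$

We also use [24, Theorem 2.2]. If $\varphi\in C^2$ has variance $\varsigma^2>0$, its total variation distance from the normal law with the same mean and variance is at most

$$2\sqrt5\,\varsigma^{-2}\big(\mathbb E\|\nabla\varphi\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2\varphi\|^4\big)^{1/4}.\tag{12}$$

A *random diagonal* is a matrix $\mathbf F=\operatorname{diag}\varphi(\omega)$, where $\varphi$ is $C^1$ and its entries and Jacobian norm are bounded uniformly in $\omega$ and $N$. It is *centered* if $\mathbb E\mathbf F=0$. The next lemma is a form of freeness over the diagonal (cf. [30]).

**Lemma 3.** Let $\mathbf W_0,\dots,\mathbf W_k$ be deterministic and diffuse, and let $\mathbf F_1,\dots,\mathbf F_k$ be centered random diagonals. Then

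$$\mathbf B=\mathbf W_0\mathbf F_1\mathbf W_1\cdots\mathbf F_k\mathbf W_k$$

is diffuse. If $k\ge1$, then also $\mathbb E[\mathbf F_1\mathbf W_1\cdots\mathbf F_k]\approx0$.

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $\mathbf J_i$ be the Jacobian associated with $\mathbf F_i$. Applying (10) to $\mathbf F_1$ and the remaining product gives

$$\mathbb E[\mathbf F_1\mathbf W_1\cdots\mathbf F_k]=\sum_{i=2}^k\int_0^1\mathbb E\big[(\mathbf K_i\circ\mathbf L_i)\mathbf R_i\big]\,d\rho .$$

Here $\mathbf K_i=\mathbf J_1(\omega_\rho)\mathbf J_i(\omega)^{\top}$ and $\mathbf L_i=\mathbf W_1\mathbf F_2\cdots\mathbf W_{i-1}$, and $\mathbf R_i$ is the product to the right of $\mathbf F_i$. The matrices $\mathbf K_i$ and $\mathbf R_i$ are bounded, and $\mathbf L_i$ is diffuse by induction. By Cauchy–Schwarz,

$$\|\mathbf K_i\circ\mathbf L_i\|_2^4\le\|\mathbf K_i\|^4N^{-1}\sum_{j,l}(\mathbf L_i)_{jl}^4 .$$

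This proves the second claim, and hence $\mathbb E\mathbf B\approx0$.

For each $i$, write $\mathbf B=\mathbf L\mathbf F_i\mathbf R$, where $\mathbf L$ is diffuse by induction. The contribution of $\mathbf F_i$ to $\nabla B_{jl}$ has squared norm at most a constant times $\sum_mL_{jm}^2R_{ml}^2$. Moreover,

$$\frac1N\sum_{j,l}\Big(\sum_mL_{jm}^2R_{ml}^2\Big)^2=\|(\mathbf L\circ\mathbf L)(\mathbf R\circ\mathbf R)\|_2^2\le\frac{\|\mathbf R\|^4}N\sum_{j,m}L_{jm}^4 .$$

By (11), $\mathbf B-\mathbb E\mathbf B$ is diffuse, and therefore so is $\mathbf B$. ∎

**Lemma 4.** Let $\mathbf e^t=\mathbf x-\hat{\mathbf x}^t$ and $\mathbf z^t=\mathbf u^t-\mathbf x$. For each fixed $t$:

(a) For all bounded deterministic real $\mathbf B_1,\mathbf B_2$,

$$\mathbb E\|\mathbf B_1\mathbf e^t+\mathbf B_2\mathbf w\|^2=\operatorname{tr}\big(\mathbf B_1[c^t]\mathbf B_1^\top+\mathbf B_2\mathbf B_2^\top\big)+o(N).$$

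(b) For all but $o(N)$ assigned users, the law of $(b_j,r_j,z_j^t)$ is within Prokhorov distance $o(1)$ of the law of $(b,r,Z/\sqrt{\gamma_j^t})$.

*Proof.* **Step 1: the error recursion.** We have

$$\mathbf z^t=\mathbf W^t\mathbf e^t+\mathbf V^t\mathbf w,\qquad \mathbf W^t=[\psi^t]^{-1}\boldsymbol\Psi^t-\mathbf I,\qquad \mathbf V^t=[\psi^t]^{-1}\boldsymbol\Theta^t .$$

Both matrices lie in $\mathcal A$, and $\mathbf W^t$ is diffuse by Lemma 2. The identity $\boldsymbol\Psi[c]\boldsymbol\Psi+\boldsymbol\Theta\boldsymbol\Theta^\top=\boldsymbol\Psi$ gives

$$\operatorname{diag}\big(\mathbf W^t[c^t]\mathbf W^{t\top}+\mathbf V^t\mathbf V^{t\top}\big)\approx[\gamma^t]^{-1}.\tag{13}$$

Represent $(b_j,r_j)$ as a Borel function of a standard normal variable $\xi_j$. For assigned users, $e_j^{t+1}=f(z_j^t,\xi_j;\gamma_j^t)$, where

$$f(z,\xi;\gamma)=\frac{rb-\phi_\gamma(rb+z,r)+\gamma vz}{1-\gamma v}.$$

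Suppose that $z\sim\mathcal N(0,1/\gamma)$ is independent of $\xi$. Then $\mathbb E\,\partial_u\phi_\gamma=\gamma v$ and $\mathbb E[(rb-\phi_\gamma)z]=-v$, so

$$\mathbb Ef=0,\qquad\mathbb E\,\partial_zf=0,\qquad\mathbb Ef^2=C(\gamma).\tag{14}$$

**Step 2: smoothing.** Apart from its linear term, $f$ is bounded and has bounded derivatives in $z$. Apply the Ornstein–Uhlenbeck semigroup in $\xi$ for a short time $\eta$. This preserves the first two identities in (14). Restore the third by adding a small multiple of a new standard normal variable, which becomes a second coordinate of $\xi$. Treat $e_j^0$ in the same way.

The resulting functions have bounded first and second derivatives in $(z,\xi)$, and depend continuously on $\gamma$. As $\eta\to0$, their distance from the original functions, maximized over compact sets of $(z,\gamma)$, tends to zero in $L^2(\xi)$. Since $f$ is Lipschitz in $z$ and the matrices are bounded, induction on $t$ shows that the two recursions differ by $o_\eta(1)N$ in mean square, uniformly in $N$. It suffices to treat the smoothed recursion.

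Its iterates are uniformly Lipschitz functions of $\omega=(\boldsymbol\xi,\mathbf w)$. Their covariance matrices are therefore bounded, and their coordinates are uniformly sub-Gaussian about their means. We prove two statements by induction:

- $(E_t)$: $\|\mathbb E\mathbf e^t\|^2=o(N)$, $\operatorname{Cov}(\mathbf e^t)\approx[c^t]$ and $\mathbb E[\mathbf e^t\mathbf w^\top]\approx0$.
- $(Z_t)$: $\|\mathbb E\mathbf z^t\|^2=o(N)$, and for all but $o(N)$ indices the law of $(z_j^t,\xi_j)$ is within $o(1)$ of $\mathcal N(0,1/\gamma_j^t)\otimes\mathcal N(0,\mathbf I_2)$.

These imply (a) and (b). For (b), the law of $\xi_j$ is fixed, so Lusin's theorem permits Borel functions of $\xi_j$. Statement $(E_0)$ holds by independence.

Let $\mathbf F^{i+1}$ be the diagonal matrix of the derivatives $\partial_zf(z_j^i,\xi_j;\gamma_j^i)$. For either coordinate of $\xi$, let $\mathbf H^i$ be the diagonal matrix of partial derivatives in that coordinate of the functions defining $\mathbf e^i$. Entries in the guard block are zero. These are random diagonals. By (14), $(Z_i)$ implies $\mathbb E\mathbf F^{i+1}\approx0$, so $\mathbf F^{i+1}$ may then be treated as centered in Lemma 3.

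**Step 3: proof of $(Z_t)$.** Assume $(E_t)$ and all earlier statements. The mean and variances of $\mathbf z^t$ are as claimed, by $(E_t)$ and (13). By Lemma 3, the matrices

$$\mathbf B^i=\mathbf W^t\mathbf F^t\mathbf W^{t-1}\cdots\mathbf F^{i+1}\mathbf W^i,\qquad 0\le i\le t,$$

are diffuse. Gaussian integration by parts gives

$$\mathbb E[z_j^t\xi_j]=\sum_i\mathbb E[B^i_{jj}H^i_{jj}],$$

which tends to zero on average over $j$.

By the chain rule, $\nabla^2z_j^t$ is a sum of $t+1$ matrices of the form $\mathbf J^\top\mathbf K\mathbf J$. Here $\mathbf J$ is the bounded Jacobian of the arguments of the $i$th nonlinearity. The matrix $\mathbf K$ is block diagonal, and its $l$th block is $B^i_{jl}$ times a bounded Hessian. Hence

$$\|\nabla^2z_j^t\|\le\mathrm{const}\sum_i\max_l|B^i_{jl}|,\qquad \frac1N\sum_j\mathbb E\|\nabla^2z_j^t\|^4\to0 .$$

Applying (12) to linear combinations of $z_j^t$ and $\xi_j$ proves $(Z_t)$.

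**Step 4: proof of $(E_{t+1})$.** The mean of $\mathbf e^{t+1}$ and the diagonal of its covariance follow from $(Z_t)$, (14) and the sub-Gaussian bounds. Its Jacobians in $\boldsymbol\xi$ and in $\mathbf w$ are, respectively, sums of products

$$\mathbf F^{t+1}\mathbf W^t\cdots\mathbf F^{i+1}\mathbf W^i\,\mathbf H^i
\qquad\text{and}\qquad
\mathbf F^{t+1}\mathbf W^t\cdots\mathbf F^{i+1}\,\mathbf V^i .$$

The first sum includes the term $\mathbf H^{t+1}$. Lemma 3 and integration by parts give $\mathbb E[\mathbf e^{t+1}\mathbf w^\top]\approx0$. It remains to show that the covariance is asymptotically diagonal.

Use a tilde for evaluation at $\omega_\rho$. We first check that $\mathbb E[\mathbf F^i\tilde{\mathbf F}^{i'}]$ and $\mathbb E[\mathbf H^i\tilde{\mathbf H}^{i'}]$ lie in $\mathcal D$ for $i,i'\le t+1$. Shift all the weights and the guard block by $o(N)$ positions. Since $\mathbf Q$ is circulant, this shifts these expectations by the same amount.

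Now drive the shifted and unshifted recursions with the same $\omega$. Their matrices and weights differ by $o(1)$ in $\|\cdot\|_2$. The earlier iterates have bounded covariances, means of norm $o(\sqrt N)$ and sub-Gaussian coordinates. By induction, the iterates of the two recursions thus differ by $o(N)$ in mean square. The derivatives of $f$ are bounded and continuous, so the expectations differ by $o(1)$ in $\|\cdot\|_2$, as required.

By (10), $\operatorname{Cov}(\mathbf e^{t+1})$ is an integral of a finite sum of terms $\mathbb E[\mathbf L\mathbf K\tilde{\mathbf L}^\top]$. Each of $\mathbf L$ and $\tilde{\mathbf L}$ is empty or is an alternating product that begins with a centered random diagonal. The middle factor $\mathbf K$ is either a random diagonal whose neighbors are diffuse matrices, or a member of $\mathcal A$ whose neighbors are random diagonals.

Split $\mathbf K=\mathbf D+\mathbf K^\circ$, where $\mathbf D\in\mathcal D$ is its expectation in the first case and its diagonal in the second. The term with $\mathbf K^\circ$ is an alternating product containing a centered random diagonal. Its mean is $\approx0$ by Lemma 3. For the term with $\mathbf D$, there are three cases:

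- If both sides are empty, the term is diagonal.
- If exactly one side is empty, its mean is $\approx0$ by Lemma 3.
- Otherwise, merge $\mathbf D$ with its two neighbors. This gives a shorter term of the same form, with a middle factor of the other type.

The reduction terminates. Dominated convergence in $\rho$ completes the proof. ∎

## Appendix B: The Recursion Reaches the Global Minimum

Write $\mathsf B^\circ=\mathsf B-\Delta\mathsf B$. Suppose that $\mathsf F$ is a Fourier multiplier whose symbol is a stationary function of $(g_k)$, with spectral measure $\mu$. Comparing Fourier coefficients gives

$$\Delta(\mathsf Fc\,\mathsf F^*)(\tau)=\int c(\tau+\tau')\,\mu(d\tau').\tag{15}$$

A function on $\mathbb T$ is *regulated* if it is a uniform limit of step functions. Inequalities between functions are understood almost everywhere.

**Lemma 5.** The map $\Gamma$ commutes with translations, reverses order, and is continuous in both $L^2$ and $L^\infty$. If $c$ is regulated, then $\Gamma(c)$ is a continuous function on $\mathbb T$.

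*Proof.* Translations commute with $\mathsf Q$, which gives the first claim. The resolvent identity is

$$\Psi(c')-\Psi(c)=\Psi(c)(c-c')\Psi(c').\tag{16}$$

Applying $\Delta$ and dividing by $\psi(c)\psi(c')$ gives

$$\frac1{\Gamma(c)}-\frac1{\Gamma(c')}=\frac{\Delta\big(\Psi(c)^\circ(c-c')\Psi(c')\big)}{\psi(c)\psi(c')}.\tag{17}$$

This proves continuity in both norms. The derivative of $1/\Gamma$ in a direction $\dot c\ge0$ is $\Delta(\Psi^\circ\dot c\,\Psi^\circ)/\psi^2\ge0$, so $\Gamma$ reverses order.

For the last claim, it suffices to treat a step function $c$. Put

$$\|\mathsf B\|_{\rm row}=\|\Delta(\mathsf B\mathsf B^*)\|_\infty^{1/2}.$$

This seminorm dominates $\|\Delta\mathsf B\|_\infty$ and $\|\mathsf B^\circ\|_{\rm row}$, and it satisfies $\|\mathsf B\mathsf B'\|_{\rm row}\le\|\mathsf B\|_{\rm row}\|\mathsf B'\|$. Let $\mathcal R$ be the closure in this seminorm of the finite sums $\sum_i a_i\mathsf F_i$. Here $a_i\in L^\infty(\mathbb T)$, and $\mathsf F_i$ is a multiplier whose symbol is a polynomial in finitely many shifts of $(g_k)$.

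Let $S$ be a union of a fixed number of arcs whose lengths tend to zero. By weak mixing and (15), $\|\mathsf F_i^\circ1_S\|_{\rm row}\to0$. Consequently,

$$\|\mathsf B^\circ1_S\|_{\rm row}\to0\qquad\text{for every }\mathsf B\in\mathcal R.\tag{18}$$

The space $\mathcal R$ is stable under right multiplication by $\mathsf Q$ and by characters, and hence by continuous functions. It is also stable under right multiplication by $c$. To see this, write $\mathsf Bc=(\Delta\mathsf B)c+\mathsf B^\circ c$. In the second term, replace $c$ by a continuous function $c':\mathbb T\to[0,1]$ that agrees with it outside short arcs $S$ around its jumps. The error tends to zero by (18).

Since $\mathcal R$ contains the identity, it now follows that $\Psi(c)\in\mathcal R$. Equations (17) and (18) show that $\Gamma(c')\to\Gamma(c)$ uniformly as the arcs shrink. Each $\Gamma(c')$ is continuous, because $\Psi(c')$ is a norm limit of polynomials in $\mathsf Q$ and characters, and $\Delta$ maps these to trigonometric polynomials. ∎

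Define

$$\Lambda(c)=\tfrac12\overline{\operatorname{tr}}\log(1+\mathsf Q^{1/2}c\,\mathsf Q^{1/2}).$$

Its derivative in the direction $\dot c$ is $\frac12\int\psi(c)\dot c$. For a constant $a$, it equals $\Lambda_0(a)=\frac12\mathbb E\log(1+ag_0)$.

**Lemma 6.** If $c$ is bounded away from zero, then $\Lambda(c)\ge\int\Lambda_0(c)$. If $c$ is constant on an arc $E$ and constant on its complement, then

$$\Big|\Lambda(c)-\int\Lambda_0(c)\Big|\le s^{3/2}|E|^{1/2}\zeta^{1/4}.$$

*Proof.* The Golden–Thompson inequality states that $\operatorname{tr}e^{\mathbf X+\mathbf Y}\le\operatorname{tr}e^{\mathbf X}e^{\mathbf Y}$ for symmetric matrices. Functions of $\mathbf Q$ have constant diagonal, so

$$\operatorname{tr}e^{-t([c]^{-1}+\mathbf Q)}\le\frac1N\sum_{j,k}e^{-t(1/c_j+q_N(k))}.$$

The representation $\log a=\int_0^\infty(e^{-t}-e^{-ta})\,dt/t$ then gives

$$\log\det(\mathbf I+[c]\mathbf Q)\ge\frac1N\sum_{j,k}\log(1+c_jq_N(k)).$$

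Divide by $2N$ and use Lemma 2 to obtain the first claim.

Now let $c=a$ on $E$. The operator $\Psi(a)$ has symbol $g_k/(1+ag_k)$, which is a 1-Lipschitz function of $g_k$. Its spectral measure $\mu$ has mass at most $s^2$ and satisfies $\int4\sin^2(\pi\tau)\,d\mu\le\zeta$. By (15) and Cauchy–Schwarz,

$$\|1_E\Psi(a)1_{E^c}\|_2^2\le\int\operatorname{dist}(\tau,\mathbb Z)\,d\mu\le s\sqrt\zeta .$$

Since $c-a$ vanishes on $E$, equation (16) yields

$$\Big|\int_E\big(\psi(c)-\psi(a)\big)\Big|\le\|1_E\Psi(a)1_{E^c}\|_2\,\|\Psi(c)1_E\|_2\le s^{3/2}|E|^{1/2}\zeta^{1/4}.$$

Integrate this bound in $a$, starting from the value of $c$ on $E^c$. ∎

**Lemma 7.** Under the hypotheses of Theorem 1, let $0<\gamma<\gamma^*$. For all sufficiently large $\kappa$, there is a $T$ with $\gamma^T\ge\gamma$ on all of $\mathbb T$.

*Proof.* Let $\mathcal Sh=\Gamma(C(h))$. This map preserves order. Define $\epsilon>0$ by

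$$2\epsilon=\min_{[0,\gamma]}\mathcal P-\mathcal P(\gamma^*).$$

Let $\mathcal P_\kappa$ be (2) with $g_0$ in place of $g$. It converges to $\mathcal P$ uniformly on $[0,s]$.

**Step 1: a profile that improves itself.** Put $E=[0,\theta/2]$, and define

$$h_0=\gamma^*1_E,\qquad h_{k+1}=\min\{h_k,(\mathcal Sh_k-\epsilon)_+\}.$$

The sequence decreases to a function $h$ supported on $E$. Continuity in $L^2$ gives

$$h\le(\mathcal Sh-\epsilon)_+.\tag{19}$$

We show that $h>\gamma$ on a set of positive measure. Consider the energy

$$\mathcal F(f)=\Lambda(C(f))+\int\Big[I_0(f)-\tfrac12\log\big(1+fC(f)\big)\Big].$$

As in (3), its derivative in a direction $\dot f$ is

$$\frac12\int\left[\frac{\mathcal Sf}{1+C(f)\mathcal Sf}-\frac f{1+C(f)f}\right]C'(f)\dot f .$$

Move along the segment from $h_k$ to $h_{k+1}$. Then $C'(f)\dot f\ge0$, and wherever $\dot f\ne0$ we have

$$\mathcal Sf\le\mathcal Sh_k\le h_{k+1}+\epsilon\le f+\epsilon .$$

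The bracket is therefore at most $\epsilon$. Summing over $k$ and using $C\le1$ gives $\mathcal F(h)\le\mathcal F(h_0)+\epsilon|E|/2$.

Apply the first part of Lemma 6 to $C(h)$ and the second to $C(h_0)$. The contributions of $E^c$ cancel, and we obtain

$$\frac1{|E|}\int_E\mathcal P_\kappa(h)\le\mathcal P_\kappa(\gamma^*)+\frac\epsilon2+O\big((\zeta/\theta^2)^{1/4}\big).$$

For large $\kappa$, this is incompatible with $h\le\gamma$.

**Step 2: regularization.** Let $\bar h$ be the supremum of the translates $h(\cdot-a)$ over rational $a\in[0,\theta/2]$. It is supported in $[0,\theta]$. It satisfies (19), because $\mathcal S$ preserves order and commutes with translations.

The rational translates of any set of positive measure cover almost all of $\mathbb T$. Applying this to the level sets of $h$ within rational arcs gives

$$\bar h(\tau)=\operatorname*{ess\,sup}_{[\tau-\theta/2,\,\tau]}h .$$

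On any arc shorter than $\theta/2$, the right side is the maximum of two monotone functions. Thus $\bar h$ is regulated, and $\mathcal S\bar h$ is continuous by Lemma 5. Uniform continuity and (19) provide $a_0>0$ such that

$$\mathcal S\bar h\ge\bar h(\cdot-a)\qquad\text{whenever }|a|\le a_0.\tag{20}$$

**Step 3: sliding.** We claim that $c^t\le C(\bar h(\cdot-a))$ whenever $|a|\le ta_0$. This holds at $t=0$, because $c^0$ vanishes on the support of $\bar h$ and is at most $C(0)$ elsewhere. If it holds at time $t$, then

$$\gamma^t\ge(\mathcal S\bar h)(\cdot-a)\qquad(|a|\le ta_0),$$

and (20) gives the claim at time $t+1$.

Once $Ta_0\ge1$, all translates are allowed. A countable dense set of them gives $\gamma^T\ge\max\mathcal S\bar h\ge\operatorname{ess\,sup}h>\gamma$. ∎

## Appendix C: Proof of Theorem 1

In this appendix, upper and lower limits are taken first in $N$ and then in $\kappa$. Since $\theta_\kappa\to0$, we may normalize either by $N$ or by the number $N'$ of assigned users.

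**Part 1.** The convergence in law follows from Lemmas 4(b) and 7. The risk $R$ is continuous, because the single-user channel is continuous in total variation. Choose $\gamma$ close to $\gamma^*$, and choose a nearly optimal single-user rule that is continuous almost everywhere. Its asymptotic loss is less than $R(\gamma^*)+\varepsilon$.

Replace the inverse in $\boldsymbol\Theta^t$ by a polynomial in $\mathbf Q^{1/2}[c^t]\mathbf Q^{1/2}$, whose spectrum lies in $[0,s]$. The recursion is Lipschitz. A degree independent of $N$ therefore makes the mean square change per user, and hence the change in asymptotic loss, as small as desired. Every remaining matrix operation is a diagonal multiplication or a circular convolution, and costs $O(N\log N)$.

**Part 2, upper bound.** Replace $\mathbf Q$ by $\lambda\mathbf Q$, where $0<\lambda\le1$. Let $\gamma_\lambda^*$ be the corresponding smallest minimizer. For $\gamma<\gamma_\lambda^*$ and large $\kappa$, Lemma 7 provides a $t$ with $c^t\le C(\gamma)$. In this system, consider the estimate

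$$\check{\mathbf x}=\hat{\mathbf x}^t+[c^t]\boldsymbol\Theta^t(\mathbf y-\sqrt\lambda\,\mathbf Q^{1/2}\hat{\mathbf x}^t).$$

Lemma 4(a) gives

$$\frac1N\mathbb E\|\mathbf Q^{1/2}(\mathbf x-\check{\mathbf x})\|^2=\frac1{\lambda N}\operatorname{tr}\Big[\mathbf I-\big(\mathbf I+\lambda\mathbf Q^{1/2}[c^t]\mathbf Q^{1/2}\big)^{-1}\Big]+o(1).$$

The trace is increasing in $c^t$. Let $m(\lambda)$ be the minimum mean square error for $\mathbf Q^{1/2}\mathbf x$, divided by $N$. Letting $\gamma\uparrow\gamma_\lambda^*$, we obtain

$$\limsup m(\lambda)\le\mathbb E\frac{gC(\gamma_\lambda^*)}{1+\lambda gC(\gamma_\lambda^*)}.$$

The minimum of (2) with $\lambda g$ in place of $g$ is Lipschitz in $\lambda$, and it vanishes at $\lambda=0$ by (3). Wherever it is differentiable, its derivative is half the right side above. The I-MMSE identity [27] states that

$$N^{-1}I(\mathbf b;\mathbf y\mid\mathbf r)=\frac12\int_0^1m(\lambda)\,d\lambda .$$

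Since $m\le s$, Fatou's lemma gives

$$\limsup N^{-1}I(\mathbf b;\mathbf y\mid\mathbf r)\le\min\mathcal P.\tag{21}$$

**Part 2, lower bound.** Let $S_\alpha$ contain each assigned user independently with probability $\alpha$, and put

$$K(\alpha)=\frac1{N'}\sum_j\mathbb E_{S_\alpha}I\big(b_j;\mathbf y\mid\mathbf r,\mathbf b_{S_\alpha\setminus\{j\}}\big).$$

The symbols are independent, so $K$ is nondecreasing. The chain rule in a uniformly random order gives

$$\frac1{N'}I(\mathbf b;\mathbf y\mid\mathbf r)=\int_0^1K(\alpha)\,d\alpha .$$

Subtracting the users in $S_\alpha$ produces model (1) with gains $r_j'=r_j1\{j\notin S_\alpha\}$ and output $\mathbf y'$. Its single-user functions are $(1-\alpha)I_0$ and $(1-\alpha)v$. Let $\mathcal I(\alpha)$ be the minimum of its potential, and let $\gamma(\alpha)$ be the smallest minimizer. Run Algorithm 1 on this model. Data processing gives

$$(1-\alpha)K(\alpha)=\frac1{N'}\sum_jI(b_j;\mathbf y',\mathbf r')\ge I(b_J;\tilde u_J,r_J').$$

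By Part 1 and the lower semicontinuity of mutual information, $\liminf K(\alpha)\ge I_0(\gamma(\alpha))$ for every $\alpha<1$.

The function $\mathcal I$ is Lipschitz, with $\mathcal I(1)=0$. Differentiate the second form of (2) in $\alpha$ at a minimizer. The logarithmic term contributes zero by (4), so $\mathcal I'(\alpha)=-I_0(\gamma(\alpha))$ almost everywhere. Fatou's lemma now gives

$$\liminf\int_\beta^1K(\alpha)\,d\alpha\ge\mathcal I(\beta),\qquad0\le\beta<1.\tag{22}$$

Taking $\beta=0$ and using (21) proves Part 2.

**Part 3.** Monotonicity of $K$, together with (21) and (22), gives

$$\beta\limsup K(0)\le\mathcal I(0)-\mathcal I(\beta)=\int_0^\beta I_0(\gamma(\alpha))\,d\alpha .$$

If the global minimizer is unique, then $\gamma(\alpha)\to\gamma^*$ as $\alpha\to0$. Hence $\limsup K(0)\le I_0(\gamma^*)$.

Fix $\epsilon>0$, and choose $\gamma<\gamma^*$ with $I_0(\gamma)>I_0(\gamma^*)-\epsilon$. Take any detector $\hat{\mathbf b}$, and run Algorithm 1 alongside it. For large $\kappa$, let $(b,r,u,\hat b)$ be any weak limit point of $(b_J,r_J,\tilde u_J,\hat b_J)$ as $N\to\infty$.

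By Part 1, $(b,r,u)$ is the single-user channel at SNR $\gamma$. By data processing and lower semicontinuity,

$$I(b;r,u,\hat b)\le\limsup_NK(0)\le I_0(\gamma^*)+\epsilon .$$

Therefore $I(b;\hat b\mid u,r)\le2\epsilon$. By Pinsker's inequality, the limiting law is within total variation $\sqrt\epsilon$ of a law under which $\hat b$ is a randomized function of $(u,r)$ alone. Its expected loss is thus at least $R(\gamma)-2\|\ell\|_\infty\sqrt\epsilon$. Letting $\epsilon\to0$ and $\gamma\uparrow\gamma^*$ completes the proof. ∎
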